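\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\calN}{\mathcal N}
\newcommand{\calD}{\mathcal D}
\newcommand{\calC}{\mathcal C}
\newcommand{\calL}{\mathcal L}
\newcommand{\calE}{\mathcal E}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\title{Stochastic Turing patterns with Poisson snapshots\\ in models with active and passive transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far from a deterministic instability a stochastic Turing pattern can occur when diffusing molecules react with cargo carried along a line by bidirectional motors. As in the work of Kim and Bressloff, a pattern means a peak at non-zero wavenumber in the zero-frequency power spectrum $S(k)$, which describes the time-averaged profile. We observe a diffusing species in a mirror-symmetric network, in the continuum limit. For every diffusivity $D$, motor speed and switching rate, we construct bimolecular networks whose spectrum is uniformly close to any prescribed continuous even function between $0$ and $2/(Dk^2)$. These networks are linearly stable for all transport rates, and their stationary copy numbers are exactly independent and Poisson. For such networks the ceiling $2/(Dk^2)$ cannot be raised. In particular, compartments that are independent at every instant can have time averages whose correlation coefficient is arbitrarily close to $-1$. Two kinds of cargo are needed. With at most one, Poisson snapshots imply the sharp lower bound $-e^{-\pi/2}$ in the linear noise approximation. For open complex-balanced networks built from reaction cycles of length at most $\ell$, we also prove the sharp bound $|1+kS'/S|\le 1/\sin(\pi/\ell)$.
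\end{abstract}

\section{Introduction}

Diffusion can destabilize a uniform chemical state and select a wavelength \cite{Turing52}. In the activator-inhibitor form of this mechanism \cite{Gierer72}, the inhibitor usually has to spread much faster than the activator. Intrinsic noise relaxes the requirement, since the power spectrum of fluctuations about a stable state can peak at a non-zero wavenumber \cite{Biancalani10,Butler11}. Such a peak has become the working definition of a stochastic Turing pattern. Noise-induced patterns have also been found in systems with only one diffusing species \cite{Cantini14}, and their amplitude can be large when the linearization is non-normal \cite{Biancalani17}.

In a model of synaptogenesis in \emph{C.~elegans}, Brooks and Bressloff \cite{Brooks16} replaced the diffusing inhibitor by a motor cargo that moves at speed $v$ and reverses at rate $\alpha$. An instability then requires $\gamma=\alpha D/v^2$ to be small, where $D$ is the activator diffusivity. Kim and Bressloff \cite{Kim20} formulated the corresponding reaction-diffusion-advection (RDA) master equation. They located the maximum of the zero-frequency spectrum $S(k)$, displayed the pattern in time-averaged profiles, and obtained a stochastic pattern region that is larger than the deterministic one but still has a boundary. Mukherjee and Shih \cite{Mukherjee26} have since studied time averaging in the Levin--Segel model. They found parameters at which the predator has a peak after averaging but no discernible peak in snapshots. There the prey has a peak in both, and the patterns sharpen as the instability is approached.

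Here we keep the transport law of \cite{Kim20}, vary the chemistry, and ask how far the stochastic region can be extended. The extreme case is a network that has no linear instability at any transport rates and no correlations at all in its snapshots. Open complex-balanced networks have both properties \cite{Horn72,Anderson10,Lubensky10}. We show that, for every value of $\gamma$, they can approximate any spectrum below a ceiling set by diffusion. Their peaks can therefore be arbitrarily narrow. We also show that this is an effect of active transport. With Poisson snapshots and passive transport, or with a single cargo as in \cite{Kim20}, a peak is at least an octave wide at half maximum. Throughout, the network is mirror symmetric, the observed species diffuses, and spectra are taken in the continuum limit. We use the linear noise approximation, and prove that it is exact in this limit for open complex-balanced networks.

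Section \ref{s2} sets up the model. Section \ref{s3} derives lower bounds for a class of systems that contains reaction-diffusion systems and the model of \cite{Kim20} (Theorem \ref{t1}). Section \ref{s4} constructs networks outside this class (Theorems \ref{t2} and \ref{t3}) and finds the exact limit that cycle length places on the steepness of a peak (Theorem \ref{t4}). Section \ref{s5} discusses the consequences. Four technical steps are carried out in the appendix.

\section{Microscopic model with several cargo species}\label{s2}

Take a ring of $N\ge3$ compartments, each of volume $\Omega$, at positions $x_n=n\Delta x$ with $\Delta x=L/N$. There are $p\ge1$ passive species, which hop to each neighbor at rates $D_j/\Delta x^2>0$. There are also $m\ge0$ \emph{cargos}. Each cargo has a right-moving and a left-moving form, which hop at rate $v/\Delta x$ and interconvert at rate $\alpha$. This makes $d=p+2m$ species $Z_j$, with copy numbers $\calN_{j,n}$. We observe the passive species $Z_1$ and write $D=D_1$. The model of \cite{Kim20} has $p=m=1$.

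The local reactions, among which we count the switching, are written $y_r\to y_r'$. The complexes $y_r,y_r'\in\mathbb N_0^d$ list the reactants and products. The macroscopic rates $f_r(u)$ are smooth near a positive steady state $c$, where the fluxes are $J_r=f_r(c)$. We always assume \emph{mirror symmetry}: the reactions, their rates and $c$ are unchanged when all right-moving and left-moving forms are exchanged at once.

\subsection{Linear noise approximation}

Let $C=\diag(c_j)$ and $\xi_{j,n}=(\calN_{j,n}-\Omega c_j)/\sqrt{\Omega c_j}$. In these variables the local relaxation and noise matrices are
\[
A=C^{-1/2}\sum_r(y_r-y_r')\nabla f_r(c)^TC^{1/2},\qquad
B=C^{-1/2}\sum_rJ_r(y_r-y_r')(y_r-y_r')^TC^{-1/2}.
\]
The system-size expansion gives a linear Langevin equation for $\xi(k)=N^{-1/2}\sum_ne^{-ikx_n}\xi_n$, with drift $-(A+K_N)\xi$ and noise covariance $B+K_N+K_N^\dagger$. Here $K_N(k)$ is diagonal. Its entries are $2D_j(1-\cos k\Delta x)/\Delta x^2$ for passive species and $v(1-e^{\mp ik\Delta x})/\Delta x$ for the two forms of a cargo. As $N\to\infty$ it tends to the matrix $K(k)$ with entries $D_jk^2$ and $\pm ikv$.

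Put $M(k)=A+K(k)$. We call the network \emph{stable} if the eigenvalues of $M(k)$ have positive real parts for every real $k$. The power spectrum of $Z_1$ and the equal-time covariance matrix $\Sigma(k)$ are then determined by
\begin{align}
S(k,\omega)&=\big[(i\omega+M)^{-1}(B+K+K^\dagger)(-i\omega+M^\dagger)^{-1}\big]_{11},\label{S}\\
M\Sigma+\Sigma M^\dagger&=B+K+K^\dagger.\label{lyap}
\end{align}
We abbreviate $S(k)=S(k,0)$. The criterion of \cite{Kim20} is that $S(k)$ be maximized at some $k\ne0$. Long-time averages of $Z_1$ at two points a distance $x$ apart have correlation coefficient
\begin{equation}\label{rho}
\rho(x)=\int_{\mathbb R}S(k)\cos kx\,dk\Big/\int_{\mathbb R}S(k)\,dk .
\end{equation}

We say that a stable network has \emph{Poisson snapshots} if $\Sigma(k)=I$, the covariance of independent Poisson counts. By \eqref{lyap} this is equivalent to $B=A+A^T$. In that case
\begin{equation}\label{ceil}
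S(k,\omega)=2\re\big[(i\omega+M)^{-1}\big]_{11}\le\frac{2}{Dk^2}.
\end{equation}
The inequality holds because $h=(i\omega+M)^{-1}e_1$ satisfies $\re h_1=\re h^\dagger Mh\ge Dk^2|h_1|^2$.

For each cargo, replace $\xi_\pm$ by the density $(\xi_++\xi_-)/\sqrt2$ and the polarity $(\xi_+-\xi_-)/\sqrt2$. Passive species and densities are even under the mirror symmetry, and polarities are odd. Hence $A=A_e\oplus A_o$, $B=B_e\oplus B_o$, and
\[
M=\begin{pmatrix}A_e+k^2\calD_0&ikvE\\ ikvE^T&A_o\end{pmatrix},\qquad
\calD_0=\diag(D_1,\dots,D_p)\oplus0,\qquad E=\begin{pmatrix}0\\ I_m\end{pmatrix}.
\]
Stability at $k=0$ makes $A_o$ invertible. Its Schur complement is
\begin{equation}\label{H}
H(k)=A_e+k^2\calD,\qquad \calD=\diag(D_1,\dots,D_p)\oplus v^2A_o^{-1}.
\end{equation}
Thus $\calD$ acts as a diffusion matrix at zero frequency. With Poisson snapshots,
\begin{equation}\label{SH}
S(k)=2\big[H(k)^{-1}\big]_{11}.
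\end{equation}

\subsection{Balanced networks}

Under mass action, $f_r(u)=J_r\prod_j(u_j/c_j)^{y_{rj}}$. The propensity in compartment $n$ is
\[
\Omega J_r\prod_j\frac{\calN_{j,n}(\calN_{j,n}-1)\cdots(\calN_{j,n}-y_{rj}+1)}{(\Omega c_j)^{y_{rj}}}.
\]
We call such a network \emph{balanced} if its fluxes are a sum of constant positive fluxes around cycles of complexes, and these cycles include $\emptyset\rightleftharpoons Z_j$ for every $j$. The first condition is complex balance \cite{Horn72}, and the second is what we mean by open. The network has \emph{cycle length at most} $\ell$ if the cycles can be chosen with at most $\ell$ steps.

If a mass-action system is complex balanced at a positive state, then its master equation is non-explosive \cite{Anderson18}, and the product of Poisson laws with that mean is stationary \cite{Anderson10}. Hops also form cycles, either between neighbors or around the ring, so these theorems apply to the whole RDA master equation. The chain is irreducible because the network is open. Consequently, for every $N$ and $\Omega$, \emph{the stationary copy numbers of a balanced network are independent Poisson variables with means $\Omega c_j$}.

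A cycle $y_1\to\dots\to y_\ell\to y_{\ell+1}=y_1$ with unit flux contributes
\begin{equation}\label{G}
G=\sum_{s=1}^{\ell}(y_s-y_{s+1})y_s^T
\end{equation}
to $C^{1/2}AC^{1/2}$, and contributes $G+G^T$ to $C^{1/2}BC^{1/2}$. Hence $A+A^T=B\ge2\delta I$, where $\delta>0$ is the smallest degradation rate in the cycles $\emptyset\rightleftharpoons Z_j$. Every mode of the linearized rate equations therefore decays at rate at least $\delta$, whatever the values of $D_j$, $v$ and $\alpha$.

The following fact, proved in appendix \ref{a1}, transfers our calculations to the master equation.

\begin{lemma}\label{l1}
Fix a balanced network and any $\Omega>0$. For $k\in(2\pi/L)\mathbb Z$ and real $\omega$, the exact stationary spectrum of $\xi_1(k)$ tends to $S(k,\omega)$ as $N\to\infty$. The exact correlation coefficient of $\int_0^T\calN_{1,n}\,dt$ and $\int_0^T\calN_{1,n+\lfloor x/\Delta x\rfloor}\,dt$ tends to $\rho(x)$ as $T$, $N$ and $L$ tend to infinity, in that order.
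\end{lemma}

It remains to identify which matrices $A$ can occur. For $\zeta\in\mathbb C^d$, let $\hat w_q$ be the unitary discrete Fourier transform of $w_s=y_s^T\zeta$. Then $\zeta^\dagger G\zeta=\sum_q(1-e^{-2\pi iq/\ell})|\hat w_q|^2$. Summing over cycles of length at most $\ell$ shows that $X=A$ satisfies
\begin{equation}\label{sector}
|\im\zeta^\dagger X\zeta|\le\cot(\pi/\ell)\,\re\zeta^\dagger X\zeta\qquad\text{for all }\zeta .
\end{equation}
This sector inequality is known for Markov chains \cite{Ohga23}. Jia \cite{Jia26} gives the Fourier proof and uses it to bound the height of peaks in temporal spectra.

We need a converse. For $\ell\ge3$, let $\calC_\ell$ be the set of real square matrices that satisfy \eqref{sector} strictly for all $\zeta\ne0$. It is open in each dimension, and is preserved by inversion, direct sums and real congruences. Every real matrix with positive definite symmetric part belongs to $\calC_\ell$ for large $\ell$. Appendix \ref{a2} proves the following.

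\begin{lemma}\label{l2}
Let $A_e$ and $A_o$ have sizes $p+m$ and $m$. If $A_e$ and $A_o-2\alpha I$ belong to $\calC_\ell$, then $A_e\oplus A_o$ is the matrix $A$ of a balanced network with $p$ passive species, $m$ cargos, $c=(1,\dots,1)$ and cycle length at most $\ell$. Its reactions may be of high order.
\end{lemma}

\section{Bounds on stochastic patterns for diffusion-like transport}\label{s3}

Call a stable network \emph{diffusion-like} if $B_o=2A_o$. Then $A_o$ and $\calD$ are symmetric and positive definite. The condition is empty when $m=0$. It holds when $m=1$ and the snapshots are Poisson, because $A_o$ is then a scalar.

It also holds for the Gierer--Meinhardt reactions of \cite{Kim20}. There the cargo is produced equally in both directions and is degraded at rate $\mu_2$, so $A_o=\mu_2+2\alpha$. At the steady state, production, degradation and switching contribute $\mu_2$, $\mu_2$ and $4\alpha$ to $B_o$.

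\subsection{Slope of the power spectrum}

We first allow arbitrary kinetics. Fix $k>0$, let $\Theta=2k^2\calD$, and give $\mathbb R^{p+m}$ the inner product $(g,h)=g^T(B_e+\Theta)h$, with norm $\|\cdot\|_B$. Extend an even vector to all variables by $Vg=(g,\,ikvA_o^{-1}E^Tg)$. Direct multiplication, using $B_o=2A_o$, gives
\begin{equation}\label{lift}
M^\dagger Vg=\begin{pmatrix}H^Tg\\0\end{pmatrix},\qquad V^\dagger(B+K+K^\dagger)V=B_e+\Theta .
\end{equation}
Hence $S=\|h\|_B^2$, where $H^Th=e_1$. Define $g$ by $H^Tg=\Theta h$. Since $kH'=\Theta$, we have $kh'=-g$.

Define two further vectors $w,\tilde w$ by requiring, for all real $a$,
\[
(a,w)=a^T\Theta h,\qquad
(a,\tilde w)=\re\,(Va)^\dagger(\Sigma-I)\begin{pmatrix}\Theta h\\0\end{pmatrix}.
\]
Because $B_e\ge0$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{chi}
\|w\|_B\le\|h\|_B,\qquad \|\tilde w\|_B\le\chi\|\Sigma-I\|\,\|h\|_B,\qquad
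\chi(k):=\|V\calD^{-1/2}\|\,\|\calD^{1/2}\|,
\end{equation}
where unmarked norms are Euclidean operator norms.

Differentiating $S=\|h\|_B^2$ gives $kS'=2(h,w-g)$. Evaluating the quadratic forms in \eqref{lyap} at $Vg$ and using \eqref{lift} gives $\|g\|_B^2=2(g,w+\tilde w)$. Equivalently, $\|g-w-\tilde w\|_B=\|w+\tilde w\|_B$. It follows that $\|g-w\|_B\le\|w\|_B+2\|\tilde w\|_B$, and therefore
\begin{equation}\label{slope}
|kS'|\le\big(2+4\chi\|\Sigma-I\|\big)S .
\end{equation}
For passive transport, $\chi^2=\max_jD_j/\min_jD_j$. For the model of \cite{Kim20}, with $D'=v^2/A_o$, one finds $\chi^2=\max(D,D')\max(1/D,\,1/D'+k^2/A_o)$.

\subsection{Correlations in the time-averaged profile}

Now suppose in addition that the snapshots are Poisson. When $\re z>0$, the Hermitian part of $A_e+z\calD$ is $B_e/2+(\re z)\calD$, which is positive definite. Thus $\Phi(z)=2[(A_e+z\calD)^{-1}]_{11}$ is analytic with positive real part in the right half-plane, and is real on the positive axis. By the Herglotz--Cauer representation \cite{Cauer32}, every such function has the form
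\[
\Phi(z)=\beta z+\int_{[0,\infty)}\frac{z}{z^2+t^2}\,d\nu(t),
\]
with $\beta\ge0$ and $\nu$ a positive measure. Here $\beta=0$ by \eqref{ceil}, and $\nu(\{0\})=0$ because $S(0)$ is finite. So $S(k)=\Phi(k^2)$ is a positive mixture of the functions $k^2/(k^4+4a^4)$ with $a>0$. Their transforms are
\[
\int_{\mathbb R}\frac{k^2\cos kx}{k^4+4a^4}\,dk=\frac{\pi}{2a}\,\phi(a|x|),\qquad \phi(s)=e^{-s}(\cos s-\sin s).
\]
Since $S$ is integrable, Fubini's theorem shows that $\rho(x)$ is an average of values of $\phi$. As $\phi'(s)=-2e^{-s}\cos s$, the minimum of $\phi$ on $[0,\infty)$ is $\phi(\pi/2)=-e^{-\pi/2}$.

To test sharpness, apply Lemma \ref{l2} with $p=m=1$, $A_o=2\alpha+1$ and $A_e=\left(\begin{smallmatrix}\epsilon&1\\-1&\epsilon\end{smallmatrix}\right)$, where $0<\epsilon<1$. With $D'=v^2/A_o$,
\[
S(k)=\frac{2(\epsilon+D'k^2)}{1+(\epsilon+Dk^2)(\epsilon+D'k^2)}\longrightarrow\frac{2D'k^2}{1+DD'k^4}\qquad(\epsilon\to0).
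\]
The derivatives also converge. The convergence holds in $L^1$, since $S\le2\min\{1+D'k^2,\,1/(Dk^2)\}$. The limit is a single member of the mixture above, and its logarithmic slope ranges over $(-2,2)$. We have proved the following.

\begin{theorem}\label{t1}
In the linear noise approximation, every stable diffusion-like network satisfies
\begin{equation}\label{lower}
\|\Sigma(k)-I\|\ge\frac{|kS'(k)/S(k)|-2}{4\chi(k)},\qquad k>0 .
\end{equation}
If its snapshots are Poisson, then for all $k>0$ and all $x$,
\[
|kS'(k)/S(k)|\le2,\qquad \rho(x)\ge-e^{-\pi/2}\approx-0.208 .
\]
For every $D,v,\alpha>0$, these last two constants are best possible, already among balanced networks with one passive species and one cargo.
\end{theorem}

In the Poisson case, a peak at $k_*$ therefore stays at or above half its height on the whole octave $[k_*/\sqrt2,\sqrt2k_*]$.

\section{Stochastic pattern formation in balanced networks}\label{s4}

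With two or more cargos, $\calD$ need not be symmetric, and the argument of section \ref{s3} fails. We exploit this through a general construction, in which $D,v,\alpha>0$ are arbitrary.

Let $P,Q\in\calC_\ell$ be $m\times m$ matrices, let $b\in\mathbb R^m$, and let $\eta>0$. Choose $\sigma>0$ so small that $v^2Q^{-1}-2\alpha\sigma^2I\in\calC_\ell$. Set
\[
A_e=R^T(\eta^{-1}\oplus P)R,\qquad
R=\begin{pmatrix}1&-\sigma b^T\\0&\sigma I\end{pmatrix},\qquad
A_o=\sigma^{-2}v^2Q^{-1}.
\]
Lemma \ref{l2} supplies a balanced network with these blocks, one passive species and cycle length at most $\ell$. Since $\calD=D\oplus\sigma^2Q$,
\[
H=Dk^2e_1e_1^T+R^T\big(\eta^{-1}\oplus(P+k^2Q)\big)R .
\]
The first row of $R^{-1}$ is $(1,b^T)$. Equation \eqref{SH} and the Sherman--Morrison formula now give
\begin{equation}\label{design}
S(k)=\frac{2(\eta+F(k))}{1+Dk^2(\eta+F(k))},\qquad F(k)=b^T(P+k^2Q)^{-1}b .
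\end{equation}

\subsection{Wavelength selection with five species}

For $\tau\ge0$ and $k_*,\epsilon>0$, take
\[
P=\begin{pmatrix}1&\tau\\-\tau&1\end{pmatrix},\qquad Q=P^T/k_*^2,\qquad b=\sqrt\epsilon\,e_1 .
\]
Then $F(k)=\epsilon F_\tau(k/k_*)$, where
\begin{equation}\label{Ftau}
F_\tau(k)=\frac{1+k^2}{(1+k^2)^2+\tau^2(1-k^2)^2}.
\end{equation}
The mechanism can be read from $P+k^2Q$. The reactions rotate the two cargo densities into each other, while transport rotates them in the opposite sense at a rate proportional to $k^2$. A fast rotation removes a mode from the time average. Only the modes near $\pm k_*$, where the two rotations cancel, survive.

In the variable $t=\log k$, define
\[
\kappa_\tau(t)=\frac{2\tau}{\pi}F_\tau(e^t)=\frac{2\tau}{\pi(1+e^{2t})(1+\tau^2\tanh^2t)} .
\]
For each $t_0>0$,
\begin{equation}\label{kernel}
\lim_{\tau\to\infty}\int_{-t_0}^{t_0}\kappa_\tau\,dt=1,\qquad
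\kappa_\tau(t)\le\frac{\coth^2t_0}{\tau(1+e^{2t})}\quad\text{for }|t|\ge t_0 .
\end{equation}
The limit follows by substituting $t=s/\tau$ and using dominated convergence. Thus the probability density proportional to $F_\tau(k/k_*)$ converges weakly to equal point masses at $\pm k_*$.

In \eqref{design}, let first $\eta\to0$ and then $\epsilon\to0$. Then $S/(2\epsilon)\to F_\tau(k/k_*)$ in $L^1$. The first limit is dominated by the smaller of a constant and the ceiling \eqref{ceil}, and the second is monotone. Substitution into \eqref{rho} gives the next result.

\begin{theorem}\label{t2}
For every $D,v,\alpha,k_*>0$, there is a sequence of balanced networks with one passive species and two cargos, and with reactions of unrestricted order, for which $\rho(x)\to\cos k_*x$ uniformly on bounded intervals.
\end{theorem}

By Lemma \ref{l1} this is a property of the master equation, at any mean copy number per compartment. Two compartments half a wavelength apart are independent at every instant. On a sufficiently long and fine lattice, their long-time averages are nevertheless almost perfectly anticorrelated. Theorem \ref{t1} shows that five species is the minimum, and that no number of passive species can replace the second cargo.

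\subsection{Prescribed power spectra}

Let $f$ be continuous and even, with $0\le f(k)\le2/(Dk^2)$, and let $\varepsilon>0$. Choose $k_c$ with $2/(Dk_c^2)<\varepsilon$. By \eqref{ceil}, it is enough to approximate $f$ on $[0,k_c]$. After multiplying $f$ by a constant slightly below one, we may assume that $Dk^2f<2$. Then $g=f/(2-Dk^2f)$ is continuous and non-negative on $[0,k_c]$.

The map $F\mapsto2F/(1+Dk^2F)$ sends $g$ to $f$, and has Lipschitz constant $2$ for $F\ge0$. Since $\eta$ can be arbitrarily small, we only need to approximate $g$ by a function $F$ of the form in \eqref{design}. Taking direct sums of triples $(P,Q,b)$ adds their functions $F$. Every finite sum
\begin{equation}\label{sum}
\sum_s\epsilon_sF_{\tau_s}(k/k_s),\qquad \epsilon_s\ge0,
\end{equation}
is therefore available.

Extend $g$ to a continuous non-negative function of compact support in $[0,\infty)$. Subtract the term $g(0)F_0(k/k_0)=g(0)/(1+k^2/k_0^2)$. The negative part of the remainder tends uniformly to zero as $k_0\to0$. The positive part vanishes at $k=0$, so it is uniformly close to a continuous $g_1\ge0$ with compact support in $(0,\infty)$.

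By \eqref{kernel}, the convolution of $g_1(e^t)$ with $\kappa_\tau$ tends to $g_1(e^t)$ uniformly on $\mathbb R$. For fixed $\tau$ the kernel is bounded and Lipschitz, so Riemann sums approximate the convolution uniformly. These sums have the form \eqref{sum}. We thus obtain a balanced network whose spectrum is within $\varepsilon$ of the original $f$ on $[-k_c,k_c]$.

Two modifications preserve this strict inequality. Appendix \ref{a3} replaces the high-order reactions by binding steps. Appendix \ref{a4} adds one species that controls the spectrum at $\omega\ne0$, so that the pattern is not overshadowed by a stochastic wave. Together they complete the proof of the following.

\begin{theorem}\label{t3}
Let $D,v,\alpha,\varepsilon>0$, and let $f$ be a continuous even function with $0\le f(k)\le2/(Dk^2)$. There is a balanced network with these values of $D,v,\alpha$, whose reactions all have the forms
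\[
\emptyset\to X,\qquad X\to\emptyset,\qquad X\to Y,\qquad X+Y\rightleftharpoons W,
\]
such that for all real $k$ and $\omega$,
\[
|S(k,0)-f(k)|<\varepsilon,\qquad S(k,\omega)<f(k)+\varepsilon .
\]
The number of auxiliary species, their concentrations and the diffusivities of the passive ones are chosen as part of the construction.
\end{theorem}

By \eqref{ceil}, these functions $f$ are exactly the uniform limits of zero-frequency spectra of networks with Poisson snapshots. The same ceiling upgrades the approximation to $L^1$. Taking $f$ concentrated near $\pm k_*$ therefore gives the conclusion of Theorem \ref{t2} with bimolecular reactions, at the cost of more species.

\subsection{Steepness of the peak and cycle length}

The constructions use longer cycles as the peak narrows. We now show that this is necessary. Consider a balanced network with cycle length at most $\ell$. The blocks $A_e$ and $A_o$ have positive definite symmetric parts and satisfy \eqref{sector}. The same is then true of $A_o^{-1}$ and of $\calD$.

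Any such matrix can be written as $X=X_s^{1/2}(I+X_a)X_s^{1/2}$, where $X_s$ is its symmetric part and $X_a$ is skew-symmetric with $\|X_a\|\le\cot(\pi/\ell)$. Since $\|I+X_a\|^2=1+\|X_a\|^2$, real vectors satisfy
\begin{equation}\label{bil}
|h^TXg|\le\frac{(h^TXh)^{1/2}(g^TXg)^{1/2}}{\sin(\pi/\ell)} .
\end{equation}
Let $H^Th=e_1$ and $Hg=e_1$. From \eqref{SH},
\[
\tfrac12S=h^THg=h^THh=g^THg,\qquad \tfrac12(S+kS')=h^TA_eg-k^2h^T\calD g .
\]
Applying \eqref{bil} to the last two terms, and then the Cauchy--Schwarz inequality, gives $|S+kS'|\le S/\sin(\pi/\ell)$.

For $\ell=2$ equality holds at $k=0$. For $\ell\ge3$, take $0<\tau<\cot(\pi/\ell)$, put $s=(1+\tau^2)^{-1/2}$ and $a_\pm=1\pm s$, and let
\[
P=\begin{pmatrix}a_+^2&a_+\tau\\-a_+\tau&1\end{pmatrix},\qquad
Q=\begin{pmatrix}a_-^2&-a_-\tau\\a_-\tau&1\end{pmatrix}.
\]
Both are congruent to $\left(\begin{smallmatrix}1&\tau\\-\tau&1\end{smallmatrix}\right)$, so both lie in $\calC_\ell$. Use $b=\sqrt\epsilon\,e_1$ and $\eta=\epsilon^2$ in \eqref{design}. As $\epsilon\to0$, the function $S/(2\epsilon)$ and its derivative converge to $1/q(k^2)$ and its derivative, where
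\[
q(z)=a_+^2+a_-^2z+\tau^2\frac{(a_+-a_-z)^2}{1+z},\qquad q(1)=4,\qquad q'(1)=-\frac{2(1-s)}{s}.
\]
At $k=1$ we obtain $1+kS'/S\to1-2q'(1)/q(1)=\sqrt{1+\tau^2}$. This approaches $1/\sin(\pi/\ell)$ as $\tau\to\cot(\pi/\ell)$, which establishes our last result.

\begin{theorem}\label{t4}
Every balanced network with cycle length at most $\ell$, where $\ell\ge2$, satisfies
\[
\left|1+\frac{kS'(k)}{S(k)}\right|\le\frac1{\sin(\pi/\ell)}\qquad\text{for all }k .
\]
For every $\ell$ and every $D,v,\alpha>0$, the constant is best possible, already with one passive species and two cargos.
\end{theorem}

The case $\ell=2$ is detailed balance of the local reactions. Then $S$ is non-increasing for $k>0$, so motors alone cannot create a peak. In general, if $S$ doubles between $k_*e^{-\theta}$ and $k_*$, then $1/\sin(\pi/\ell)\ge1+(\log2)/\theta$. The cycle length must grow at least in inverse proportion to the relative width of the peak.

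\section{Discussion}\label{s5}

Kim and Bressloff showed that noise enlarges the pattern-forming region of one RDA model. We have shown that when the chemistry is allowed to vary, their criterion places no restriction on $\gamma$ and requires neither a nearby instability nor any correlation in snapshots. For balanced networks three limits remain, and each is sharp. Diffusion of the observed species caps the height of the spectrum. Having at most one cargo limits anticorrelation to $-e^{-\pi/2}$. The cycle length limits the slope.

This bears on what can be inferred from a spectral peak. With Poisson snapshots every mode has the same variance, and $S(k)/2$ is the integrated correlation time of mode $k$. The peak then identifies the longest-lived mode. A process that integrates the concentration over time could detect that wavelength, although no collection of independent still images would reveal it. For diffusion-like systems, including the model of \cite{Kim20}, inequality \eqref{lower} shows that a logarithmic slope exceeding $2$ in magnitude does certify non-Poisson snapshots.

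The networks of section \ref{s4} are designed examples. Their reactions distinguish and change the direction of a cargo, and their rates are widely separated, so we do not propose them as models of synaptogenesis. Their time-averaged patterns have random phase and amplitude of order $T^{-1/2}$, and they do not provide the giant amplification asked about in \cite{Kim20}. We have not determined the best coefficient in \eqref{lower}, or the number of species that a bimolecular network needs for a given peak width.

\appendix
\section{Details of the master equation estimate and the constructions}

\subsection{Exact power spectrum (Lemma \ref{l1})}\label{a1}

We use the standard $H_{-1}$ resolvent estimate for Markov processes; see \cite{Komorowski12}. Let $\Pi$ be the product Poisson law, let $\langle g,h\rangle=\mathbb E_\Pi[\bar gh]$, and let $\calL$ be the generator in $L^2(\Pi)$. The propensities are polynomials and $\Pi$ has all moments, so Dynkin's formula puts every polynomial in the domain of $\calL$.

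Introduce a reference process of independent molecules, with generator $\calL_0$. Species $j$ is created at rate $\delta\Omega c_j$ in each compartment and degraded at rate $\delta$. It hops to each neighbor at rate $D_j/\Delta x^2$ if passive, and at rate $v/(2\Delta x)$ otherwise. This process is reversible for $\Pi$. Let $\calE_0$ be its Dirichlet form. For mean-zero $g$ in the domain of $\calL$,
\begin{equation}\label{coer}
-\re\langle g,\calL g\rangle=\lim_{t\to0}\frac{\mathbb E|g(\calN(t))-g(\calN(0))|^2}{2t}\ge\calE_0(g)\ge\delta\|g\|^2 .
\end{equation}
For the first inequality, apply Fatou's lemma and discard the other reactions. One-way hopping has the same Dirichlet form under $\Pi$ as two-way hopping at half the rate. The second inequality is the Poincar\'e inequality for independent Poisson variables. In particular, correlations decay exponentially, and $i\omega-\calL$ is invertible on mean-zero functions.

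For a mean-zero polynomial $r$, let $\|r\|_{-1}^2=\int_0^\infty\langle r,e^{t\calL_0}r\rangle\,dt$. If $g=(i\omega-\calL)^{-1}r$, then \eqref{coer} and the Cauchy--Schwarz inequality for $\calE_0$ give $\calE_0(g)\le\re\langle g,r\rangle\le\calE_0(g)^{1/2}\|r\|_{-1}$. Hence
\begin{equation}\label{Hm}
\delta\|g\|^2\le\re\langle g,r\rangle\le\|r\|_{-1}^2 .
\end{equation}

Let $\psi_{y,n}$ be the product over $j$ of the orthonormal Charlier polynomials of degree $y_j$ in $\calN_{j,n}$, and write $|y|=\sum_jy_j$. Let $p_j(t,n)$ be the transition probability of the reference walk of species $j$. Then
\begin{equation}\label{charlier}
\langle\psi_{y,n},e^{t\calL_0}\psi_{y',n'}\rangle=\mathbf 1_{\{y=y'\}}\,e^{-|y|\delta t}\prod_jp_j(t,n-n')^{y_j}.
\end{equation}
Indeed, in the reference process $\calN_{j,n}(0)$ and $\calN_{j,n'}(t)$ have mean $\lambda=\Omega c_j$. They consist of a shared Poisson count of mean $\lambda e^{-\delta t}p_j$ and independent Poisson remainders. The Charlier generating functions $(1+a)^{\calN}e^{-\lambda a}$ of the two counts, at parameters $a$ and $a'$, therefore have expected product $\exp(\lambda e^{-\delta t}p_jaa')$. Comparing coefficients gives \eqref{charlier}.

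Write $\varphi_\zeta=\zeta^T\xi(k)$ and $\varphi=\varphi_{e_1}$. The Charlier expansion of the propensity of reaction $r$ begins with $\Omega J_r(1+\sum_jy_{rj}\xi_{j,n}/\sqrt{\Omega c_j})$, and hopping is linear. Thus
\[
\calL\varphi_\zeta=-\varphi_{(A+K_N)^T\zeta}+r_\zeta,\qquad
r_\zeta=N^{-1/2}\sum_ne^{-ikx_n}\sum_{|y|\ge2}a_y(\zeta)\psi_{y,n},
\]
where the finitely many linear forms $a_y$ do not depend on $N$. By \eqref{charlier},
\[
\|r_\zeta\|_{-1}^2\le\text{const}\cdot|\zeta|^2\int_0^\infty e^{-2\delta t}\max_{j,n}p_j(t,n)\,dt .
\]
The integral tends to zero as $N\to\infty$, since both the number of sites and all the hopping rates diverge.

Choose $\zeta=(i\omega+(A+K_N)^T)^{-1}e_1$, for which $|\zeta|\le1/\delta$. Then $(i\omega-\calL)\varphi_\zeta=\varphi-r_\zeta$, so the exact spectrum is
\[
S_N(k,\omega)=2\re\langle\varphi,(i\omega-\calL)^{-1}\varphi\rangle
=2\re\zeta_1+2\re\langle\varphi,(i\omega-\calL)^{-1}r_\zeta\rangle .
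\]
The first term tends to $S(k,\omega)$ by \eqref{ceil}, and the second tends to zero by \eqref{Hm}.

Finally, as $T\to\infty$ the correlation coefficient in the lemma tends to
\[
\sum_kS_N(k,0)\cos\big(k\Delta x\lfloor x/\Delta x\rfloor\big)\Big/\sum_kS_N(k,0),
\]
where the sums run over lattice wavenumbers with $-\pi<k\Delta x\le\pi$. For these, \eqref{Hm} and \eqref{charlier} give $0\le S_N(k,0)\le2\|\varphi\|_{-1}^2\le2/(\delta+4Dk^2/\pi^2)$. This bound justifies the limit $N\to\infty$ term by term. It also justifies the convergence of the resulting Riemann sums to \eqref{rho} as $L\to\infty$.

\subsection{Networks with a given linearization (Lemma \ref{l2})}\label{a2}

Let $\mathcal K$ be the convex cone generated by the matrices \eqref{G} of cycles in $\mathbb N_0^d$ with at most $\ell$ steps. The matrix $G$ is unchanged by translating the cycle, and is continuous and homogeneous of degree two in its vertices. Rational approximation, scaling and translation show that $\overline{\mathcal K}$ contains $G$ for every real $\ell$-gon. For real vectors $a,b$, the polygon $y_s=a\cos(2\pi s/\ell)+b\sin(2\pi s/\ell)$ has
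\begin{equation}\label{poly}
G=\ell\sin^2(\pi/\ell)\big[aa^T+bb^T+\cot(\pi/\ell)(ab^T-ba^T)\big].
\end{equation}

If $X\in\calC_\ell$, the Hermitian matrix $\frac12(X+X^T)+\frac i2\tan(\pi/\ell)(X-X^T)$ is positive definite. Write it as a sum of terms $(a-ib)(a-ib)^\dagger$. Comparing real and imaginary parts expresses $X$ as a sum of the brackets in \eqref{poly}. So the open set of $d\times d$ matrices in $\calC_\ell$ lies in $\overline{\mathcal K}$. A convex set in finite dimensions contains the interior of its closure, and hence this set lies in $\mathcal K$.

Now let $X$ be $A_e\oplus(A_o-2\alpha I)$, written in the species basis. For small $\delta>0$ we have $X-\delta I\in\mathcal K$, which specifies finitely many cycles and their fluxes. Adjoin the mirror images of these cycles and halve all fluxes. The matrix is unchanged, because $X$ commutes with the mirror symmetry. Adding $\emptyset\rightleftharpoons Z_j$ with flux $\delta$ contributes $\delta I$, and switching contributes $0\oplus2\alpha I$. The total is $A_e\oplus A_o$.

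\subsection{Reduction to bimolecular reactions}\label{a3}

Replacing a high-order reaction by fast binding through scarce intermediates is a classical device \cite{Wilhelm00}. We need a version that preserves balance and mirror symmetry. For any balanced network with $c_1=1$,
\[
S(k)=2\re[Y(k)^{-1}]_{11},\qquad Y(k):=C^{1/2}M(k)C^{1/2}=\sum_rJ_r(y_r-y_r')y_r^T+CK(k).
\]

Start from a network given by Lemma \ref{l2}, with matrix $M(k)$. For each $y\in\mathbb N_0^d$ with $|y|\ge2$ that lies coordinatewise below some complex, introduce a species $W_y$ of concentration $1/\Lambda$. If $y$ is its own mirror image, let $W_y$ be passive with diffusivity $D$. Otherwise let $W_y$ and its image be the two forms of a new cargo. Write $W_{e_j}=Z_j$ and $W_0=\emptyset$.

Replace each reaction $y\to y'$ by $W_y\to W_{y'}$ with the same flux. For each new species add $\emptyset\rightleftharpoons W_y$ with flux $1/\Lambda$. Add also
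\[
W_{y-e_j}+Z_j\rightleftharpoons W_y\quad\text{with flux }\Lambda,\qquad\text{for every $j$ with }y_j>0 .
\]
The new network is balanced and mirror symmetric. Uniformly for $|k|\le k_c$, its matrix is $Y=Y_0(k)+\Lambda Y_1+O(1/\Lambda)$. Here $Y_0$ comes from the replaced reactions and the transport of the old species. The matrix $Y_1$ comes from binding, and is symmetric and positive semidefinite.

By induction on $|y|$, the kernel of $Y_1$ is the range of the map $U$ that extends $h\in\mathbb C^d$ by giving $W_y$ the value $y^Th$. Moreover $U^TY_0(k)U=M(k)$, which is invertible. Block inversion with respect to $\ker Y_1$ and its orthogonal complement gives $Y^{-1}\to UM(k)^{-1}U^T$ as $\Lambda\to\infty$, uniformly for $|k|\le k_c$. Since $U^Te_1=e_1$, the new $S(k)$ converges uniformly to the old one on this interval.

\subsection{The spectrum at non-zero frequency}\label{a4}

Take a balanced network with $c_1=1$ and $|S(k)-f(k)|<\varepsilon$ for $|k|\le k_c$. The function $\Gamma(k,\omega)=1/[(i\omega+M)^{-1}]_{11}$ is continuous and has positive real part. By \eqref{H}, $\Gamma(k,0)$ is real and equals $2/S(k)$. By compactness there is an $\omega_0>0$ such that
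\[
2/\re\Gamma(k,\omega)<f(k)+\varepsilon\qquad\text{for }|k|\le k_c,\ |\omega|\le\omega_0 .
\]

We now add a buffer, in the spirit of Lengyel and Epstein \cite{Lengyel92}. It is a passive species $W$ with concentration $\lambda$ and diffusivity $\lambda^{-2}$. Its reactions are $Z_1\rightleftharpoons W$ with flux $J=4/\varepsilon$, and $\emptyset\rightleftharpoons W$ with flux $1/\lambda$. The network remains balanced. Eliminating $W$ from $i\omega C+Y$ replaces $\Gamma$ by $\Gamma+\Gamma_W$, where
\[
\Gamma_W=\frac{Jz}{J+z},\qquad z=i\omega\lambda+\frac{1+k^2}{\lambda},\qquad\re\Gamma_W>0 .
\]
The new spectrum is $2\re(\Gamma+\Gamma_W)^{-1}\le2/(\re\Gamma+\re\Gamma_W)$.

Let $|k|\le k_c$. For $|\omega|\le\omega_0$ the new spectrum is below $f(k)+\varepsilon$, by the choice of $\omega_0$. For $|\omega|\ge\omega_0$ we have $\Gamma_W\to J$ uniformly as $\lambda\to\infty$, so the spectrum is eventually below $\varepsilon$. At $\omega=0$ we have $\Gamma_W\to0$ uniformly, so $|S(k)-f(k)|<\varepsilon$ persists for large $\lambda$. For $|k|>k_c$, both inequalities of Theorem \ref{t3} follow from \eqref{ceil}.

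\end{document}
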